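\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\mathrm{e}}

\title{Recursive density estimators with automatic smoothing\\ and minimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: We determine how much memory a recursive density estimator needs in order to choose its own smoothing and be as accurate as a nonrecursive one. Data may be missing with a known propensity score. For global smoothing the automatic choice is free. One estimator attains, on every Sobolev ball of order $s>1/2$, both Pinsker's constant and the least possible number of bits, which we find with its exact constant. For local smoothing the choice is not free in general. Up to logarithms, we find the minimax $L_p$ risk with $m$ bits on Besov balls with $s\ge1/r$, and the least memory that permits adaptation over any family of such balls. Adaptation over all of them is free for $p\le3/2$. For $3/2<p\le3$ it requires $n^{2p/3-1}$ bits, even when the density is uniform.

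\medskip
\noindent\textit{Mathematics Subject Classification}: Primary 62G07, 62L12; Secondary 62C20, 68W27.\\
\textit{Key words and phrases:} Density estimation; recursive estimator; bandwidth selection; adaptation; memory lower bound; missing data.

\section{Introduction}

Recursive kernel density estimators go back to Wolverton and Wagner (1969). Their appeal is that an observation can be discarded once it has been used. Their efficiency was studied by Hall and Patil (1994) and Mokkadem et al.\ (2009), and Slaoui (2014, 2016) gave them plug-in bandwidths, the second paper under missing data. These selectors sum over pairs and triples of observations, so the sample has to be kept after all. Comte and Marie (2020) raise the question of reconciling bandwidth selection with online updating. One can run several bandwidths side by side, as in Gu and Lafferty (2012), but then one pays for the roughest candidate however smooth the density is.

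Memory is thus the resource at stake. For regression with a given smoothness $s$, Quan and Lin (2022) and Zhang and Simon (2022) obtain the minimax rate in one pass with about $n^{1/(2s+1)}$ numbers, which is within logarithms of the size of the output. Zhu and Lafferty (2018) determine how many bits are needed to store a finished estimate. Adaptation of both the risk and a resource has been studied for distributed data, where the resource is communication. Szab\'o and van Zanten (2022) show that it is impossible in $L_\infty$ and possible in $L_2$ on a range of smoothness that depends on the number of machines; see also Cai and Wei (2022).

Here we ask whether a recursive estimator that does not know the smoothness can have both the risk and the memory of the best one that does. We know of no earlier answer. Our lower bounds hold for all recursive procedures, whether or not they use kernels.

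For global smoothing the answer is yes. Theorem~\ref{th:stone} is a recursive counterpart of the oracle property of Stone (1984). Theorem~\ref{th:pinsker} shows that Pinsker's constant requires $\frac{s}{2s+1}\log_2n$ bits for each real coefficient of Pinsker's estimator, and that this number suffices without knowing the ball. For local smoothing the answer depends on the loss. Theorem~\ref{th:tradeoff} identifies two costs: storing the estimate, and watching for a narrow peak at an unknown place. Theorem~\ref{th:adapt} shows that the first cost adapts to the density and the second does not.

Several tools are borrowed. The global estimator combines blockwise shrinkage (Efromovich, 1985; Rigollet, 2006) with the second moment sketch of Alon et al.\ (1999). The local one combines wavelet thresholding (Donoho et al., 1996) with counting by subsampling, as in Indyk and Woodruff (2005). Lemma~\ref{L:fisher} builds on the variance and information argument of Braverman et al.\ (2020) for the coin problem, and obtains a sharp constant from it. The last step of Section~\ref{s:lowloc} is the hide-and-seek argument of Shamir (2014).

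Section~\ref{s:est} describes the estimators and Section~\ref{s:main} contains the results. Section~\ref{s:app} works out some cases, Section~\ref{s:conc} concludes, and the proofs are in Appendix~\ref{s:proofs}.

\section{The estimators}\label{s:est}

Let $T_1,\ldots,T_n$ be independent with density $f$ on the circle $[0,1)$. We observe the independent pairs $(X_t,\delta_t)$, where $X_t=\delta_tT_t$ and $\Pb[\delta_t=1\mid T_t]=\pi(T_t)$. The weights $w_t=\delta_t/\pi(X_t)$ satisfy $\E[w_tg(X_t)]=\int gf$. Complete data correspond to $\pi\equiv1$.

\begin{defi}
A recursive estimator consists of finite binary strings
\[
S_t=\Phi_t(S_{t-1},X_t,\delta_t,U_t),\qquad 1\le t\le n,
\]
with $S_0$ empty, and of an output $f_n=\Psi(S_n)$. The $U_t$ are independent uniform variables, independent of the data. The measurable maps $\Phi_t,\Psi$ are arbitrary and may depend on $n$. The memory $\M$ is the largest length of $S_1,\ldots,S_n$.
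\end{defi}

Below, $A$ is a large constant depending only on an upper bound for $f$ and a lower bound for $\pi$. Unless stated otherwise, real numbers are stored to precision $n^{-A}$. This takes $O(\log n)$ bits each and has a negligible effect on the estimates.

\subsection{Global smoothing}

Put $\e(x)=\exp(2\pi\mathrm{i}x)$ and $\theta_j=\int f(x)\e(-jx)dx$. Take $\eta\in[1/\log n,1/8]$ and $D=\lceil A\eta^{-6}\log^2n\rceil$. Cut the positive integers into consecutive blocks $B_0,B_1,\ldots$ with $|B_i|=\lceil D(1+\eta)^i\rceil$, and set
\[
E_i=\sum_{j\in B_i}|\theta_j|^2,\qquad V_i=\frac{v|B_i|}{n},\qquad v=\E w_1^2 .
\]
The ideal weight of $B_i$ is $E_i/(E_i+V_i)$. The difficulty is to estimate $E_i$ without holding the coefficients of the block.

\emph{Pilot stage.} There are $G=\lceil20\log n\rceil$ rounds. Each reads two new batches of $n_1=\lfloor\eta n/(2G)\rfloor$ observations and draws $D$ independent pairs $(a,b)$, uniform on $(n^{-5}\mathbb Z/\mathbb Z)^2$. For each pair and each block $B_i\subset[1,n^2]$, let $Z$ and $Z'$ be the averages of
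\begin{equation}\label{eq:chirp}
w_t\sum_{j\in B_i}\e(aj^2+bj-jX_t)
\end{equation}
over the two batches. The round records the mean of $\mathrm{Re}(Z\overline{Z'})$ over the $D$ pairs. Let $\widehat E_i$ be the median over the rounds. Let $\widehat V_i=\widehat v|B_i|/n$, where $\widehat v$ is the pilot average of $w_t^2$.

A block $B_i\subset[1,n^2]$ with $i\ge1$ is \emph{kept} if $\widehat E_i>\eta\widehat V_i$. Set $\widehat\lambda_0=1$, $\widehat\lambda_i=\widehat E_i/(\widehat E_i+\widehat V_i)$ for kept blocks, and $\widehat\lambda_i=0$ for all others.

\emph{Main stage.} On the remaining observations, and only for frequencies of nonzero weight, run the stochastic approximation algorithm
\[
\widehat\theta_{j,t}=(1-\gamma_t)\widehat\theta_{j,t-1}+\gamma_tw_t\e(-jX_t),\qquad\gamma_t=(t-2Gn_1)^{-1},
\]
and return
\begin{equation}\label{eq:glob}
f_n(x)=1+2\,\mathrm{Re}\sum_{i\ge0}\widehat\lambda_i\sum_{j\in B_i}\widehat\theta_{j,n}\e(jx).
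\end{equation}

\subsection{Local smoothing}

Let $1$ and $\psi_{kl}$, for $k=1,2,4,\ldots$ and $0\le l<k$, be the periodized Meyer basis, and let $d_{kl}=\int f\psi_{kl}$. We use three stages of $N$ observations, where $N$ is the largest power of two not exceeding $n/3$.

A \emph{scale} is a pair $(k,\tau)$ of powers of two with $k\tau\le N$. For this scale, a stage is cut into $\tau$ windows of length $N/\tau$. To \emph{probe} $d_{kl}$ is to average $w_t\psi_{kl}(X_t)$ over one window. The probe is \emph{positive} if its modulus exceeds $2z_\tau$, where
\[
z_\tau=A(\log n)\sqrt{\tau/N}.
\]
A counter is reset after each window, so it makes $\tau$ probes in a stage. All scales run in parallel. Given a budget $m\in[1,n]$ and the exponent $p$ of the loss, the \emph{automatic estimator} proceeds as follows.
\begin{enumerate}
\item For each scale, probe $\tau\lceil Am\log n\rceil$ independent uniform indices $l$, and record only the fraction $\widehat\phi$ of positive probes. Select the scale if
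\begin{equation}\label{eq:select}
k/\tau\le m,\qquad\text{or if}\qquad\widehat\phi\ge\frac2{\tau m}\ \text{ and }\ \tau\widehat\phi^{\,1/p}\ge1 .
\end{equation}
\item For each selected scale, probe all $k$ coefficients with $\lceil k/\tau\rceil$ counters, and list the positive ones.
\item Estimate each listed coefficient by the average $\widehat d_{kl}$ over the whole third stage. Return $f_n=1+\sum_{\rm listed}\widehat d_{kl}\psi_{kl}$.
\end{enumerate}
The \emph{capped estimator} skips the first step. With $m'=\lfloor m/(A^2\log^3n)\rfloor$, it selects the scales with $k/\tau\le m'$, and it abandons a scale whose list gets longer than $m'$. It uses at most $m$ bits and does not depend on $p$.

\section{Assumptions and main results}\label{s:main}

We assume throughout that $n$ is large and that the following conditions hold.
\begin{description}
\item(A1) The propensity score $\pi$ is known, and $\pi\ge\pi_0>0$.
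\item(A2) $f\le F$, for a known constant $F\ge2$.
\end{description}

\subsection{Global density estimation}

Let $R_n(f)$ be the infimum of the mean integrated squared error ($MISE$) of the nonrecursive Horvitz--Thompson estimator
\[
\widetilde f_n(x)=\frac1{nh}\sum_{t=1}^nw_t\sum_{l\in\mathbb Z}K\Big(\frac{x-X_t+l}{h}\Big).
\]
The infimum runs over all $h>0$ and all even kernels $K\in L_1\cap L_2$ with $\int K=1$ whose Fourier transform is nonincreasing on $[0,\infty)$. The Gaussian kernel is one of them.

\begin{theor}[Oracle inequality for risk and memory]\label{th:stone}
Fix $\eta\in(0,1/8]$. For every $f$ satisfying (A2), the estimator \eqref{eq:glob} has
\[
MISE[f_n]\le(1+C\eta)R_n(f)+C'\frac{\log^2n}{n},\qquad
\E\M\le C'\big(nR_n(f)\log n+\log^4n\big),
\]
where $C$ is absolute and $C'$ depends only on $\eta,F,\pi_0$.
\end{theor}

In regular cases $nR_n(f)$ is of the order of the inverse of the optimal bandwidth. The selection of the weights itself takes only $O(\log^4n)$ bits.

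Let $\W(s,L)$ be the set of densities satisfying (A2) and $\sum_j|j|^{2s}|\theta_j|^2\le L$. Define
\[
J_n=\Big(\frac{(s+1)(2s+1)}{2s}L\pi_0n\Big)^{1/(2s+1)},\qquad
P_n=\frac{2s}{s+1}\,\frac{J_n}{\pi_0n},\qquad
M_n^*=\frac{2s}{2s+1}J_n\log_2n .
\]
Here $P_n$ is the asymptotic minimax risk of Efroimovich and Pinsker (1982) for $\pi_0n$ observations, and $J_n$ is the highest frequency used by Pinsker's estimator.

\begin{theor}[Exact memory of sharp estimation]\label{th:pinsker}
Suppose that $\pi\equiv\pi_0$.
\begin{enumerate}
\item There is a recursive estimator, not depending on $(s,L)$, such that for all $s>1/2$ and $L>0$,
\[
\sup_{\W(s,L)}MISE[f_n]\le(1+o(1))P_n,\qquad\sup_{\W(s,L)}\E\M\le(1+o(1))M_n^* .
\]
\item Fix $s>1/2$ and $L>0$. Every recursive estimator with $\sup_{\W(s,L)}MISE[f_n]\le(1+o(1))P_n$ satisfies
\[
\sup_{\W(s,L)}\E\M\ge(1-o(1))M_n^* .
\]
If its maximal risk is only $O(P_n)$, the left side is still at least $cM_n^*$ for some $c>0$.
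\end{enumerate}
\end{theor}

A finished estimate with risk $O(P_n)$ can be stored in $O(J_n)$ bits. Computing one recursively therefore costs exactly a factor of order $\log n$ more.

\subsection{Local density estimation}

When the regularity of $f$ varies from place to place, the resolution has to be chosen locally. The standard model is the Besov ball $\B(s,r,L)$ of densities satisfying (A2) and
\[
\|f\|_{s,r}=\sup_kk^{s+1/2-1/r}\,|(d_{kl})_l|_r\le L,
\]
where $|\cdot|_r$ is the $\ell_r$ norm. The risk is $\E\|f_n-f\|_p$. We write $s'=s-1/r$ and add the following condition.
\begin{description}
\item(A3) $1\le p,r\le\infty$, $s>0$, $s'\ge0$ and $s'+1/p>0$.
\end{description}
Set
\[
\alpha=\min\Big\{\frac s{2s+1},\frac{s'+1/p}{2s'+1}\Big\},\qquad
\kappa=\frac{s'+1/p}{2s'+2},\qquad
\beta=\frac\alpha\kappa-1 .
\]
Up to logarithms, $n^{-\alpha}$ is the unrestricted minimax rate (Donoho et al., 1996). We write $x\lesssim y$ if $x\le C(\log n)^Cy$ with $C$ independent of $n$ and $m$, and $x\approx y$ if also $y\lesssim x$.

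\begin{theor}[Minimax risk with $m$ bits]\label{th:tradeoff}
Let (A3) hold and $1\le m\le n$. Over recursive estimators with $\sup_{\B(s,r,L)}\E\M\le m$,
\[
\inf_{f_n}\sup_{\B(s,r,L)}\E\|f_n-f\|_p\approx n^{-\alpha}+m^{-s}+(nm)^{-\kappa}.
\]
The capped estimator attains this bound for all $s,r,L,p$ at once.
\end{theor}

With known smoothness, the rate $n^{-\alpha}$ thus needs $n^{\max\{1/(2s+1),\beta\}}$ bits, up to logarithms. The second exponent is the larger one exactly when $p>r(s+1)$. The same boundary arises when each observation is privatized or compressed separately (Butucea et al., 2020; Acharya et al., 2024). Those lower bounds do not apply here, since a recursive estimator sees each observation exactly.

The capped estimator must be told its memory. The automatic estimator finds it from the data, and the next result shows that it does so optimally.

\begin{theor}[Price of automatic smoothing]\label{th:adapt}
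Let $1\le m\le n$, and let $(s,r)$ be any pair satisfying (A3).
\begin{enumerate}
\item The automatic estimator, which does not depend on $(s,r,L)$, satisfies, uniformly on $\B(s,r,L)$,
\[
\E\|f_n-f\|_p\lesssim n^{-\alpha}+(nm)^{-\kappa},\qquad
\E\M\lesssim m+n^{1/(2s+1)}+n^\beta .
\]
\item Fix a density $f_0$ with $\|f_0\|_{s,r}<L$ and $0<\inf f_0\le\sup f_0<F$. If a recursive estimator has $\E_{f_0}\M\le m$, then, whatever memory it uses at other densities,
\[
\sup_{\B(s,r,L)}\E\|f_n-f\|_p\gtrsim n^{-\alpha}+(nm)^{-\kappa}.
\]
\end{enumerate}
\end{theor}

Fix $p$ and $L$, and let $\Theta$ be any set of pairs $(s,r)$ satisfying (A3). Call an estimator \emph{adaptive on $\Theta$} if its maximal risk on each of the corresponding balls is $n^{-\alpha+o(1)}$. Put $\beta_\Theta=\max\{0,\sup_\Theta\beta\}$.

\begin{coro}\label{co:main}
Every recursive estimator that is adaptive on $\Theta$ satisfies, for each $(s,r)\in\Theta$,
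\[
\sup_{\B(s,r,L)}\E\M\ge n^{\max\{1/(2s+1),\,\beta_\Theta\}-o(1)} .
\]
The automatic estimator with $m=n^{\beta_\Theta}$ is adaptive on $\Theta$ and attains all these exponents simultaneously.
\end{coro}

\section{Applications}\label{s:app}

\paragraph{Two derivatives.}
With its best bandwidths and stepsizes, the usual recursion with a second order kernel has an asymptotic risk $2^{-4/5}(5/3)^{6/5}\simeq1.06$ times that of the nonrecursive estimator (Mokkadem et al., 2009; compare Corollary 2 and Appendix B of Slaoui, 2016). Theorem~\ref{th:stone} replaces this factor by any number above $1$. It needs no knowledge of $f$ beyond (A2), and it uses $O(n^{1/5}\log n)$ bits.

\paragraph{The whole scale.}
Let $p<\infty$ and let $\Theta$ contain all pairs satisfying (A3). Then
\[
\beta_\Theta=\begin{cases}0,&1\le p\le3/2,\\ 2p/3-1,&3/2\le p\le3,\\ 1,&p\ge3.\end{cases}
\]
Indeed, put $u=s'+1\ge\max\{s,1\}$. For $p\ge3/2$,
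\[
1+\beta\le\frac{2u^2}{(2u+1)(u-1+1/p)}\le\frac{2p}3 .
\]
The middle term increases with $p$, which settles $p<3/2$. Moreover $\beta\le1$ always, and $s=r=1$ gives $\beta=\min\{2p/3-1,1\}$.

For example, an estimator with the adaptivity of wavelet thresholding in $L_2$ needs $n^{1/3-o(1)}$ bits even for uniform data. In $L_3$, the minimax rate on $\B(1,1,L)$ needs $n^{1-o(1)}$ bits, so recursion saves almost nothing over storing the sample.

\paragraph{H\"older balls.}
For $r=\infty$, we have $\beta\le0$ exactly when $p\le2+1/s$. For $p=\infty$ we get $\beta=1/(2s+1)$. Adaptation in the uniform norm therefore always requires the memory of the roughest ball.

\section{Conclusion}\label{s:conc}

A recursive estimator can choose its global smoothing with no asymptotic loss in risk or in memory. With local smoothing it must keep $n^{\beta_\Theta-o(1)}$ bits even for the smoothest density, and the rest of its memory can adapt. Theorems~\ref{th:tradeoff} and~\ref{th:adapt} are sharp only up to logarithms. We have not treated $s<1/r$ or an estimated propensity score, and the constants in the estimators were not tuned for practical sample sizes.

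\appendix
\section{Technical proofs}\label{s:proofs}

The letters $c,C$ denote positive constants. Entropy $\HH$ and mutual information $\II$ are in bits. A random string $S$ of mean length at most $m$ satisfies
\begin{equation}\label{eq:ent}
\HH(S)\le m+\log_2(m+1)+2,
\end{equation}
as one sees by conditioning on its length.

\subsection{Proof of Theorem~\ref{th:stone}}

\begin{lemma}\label{L:pilot}
With probability at least $1-n^{-4}$, all blocks $B_i\subset[1,n^2]$ satisfy $|\widehat E_i-E_i|\le\eta^2(E_i+V_i)$ and $|\widehat V_i-V_i|\le\eta V_i$.
\end{lemma}

\begin{proof}
The variables $\xi_j=\e(aj^2+bj)$, $1\le j\le n^2$, are orthonormal. Also $\E\xi_{j_1}\xi_{j_2}\overline{\xi_{j_3}\xi_{j_4}}=0$ unless $j_1+j_2=j_3+j_4$ and $j_1^2+j_2^2=j_3^2+j_4^2$, that is, unless $\{j_1,j_2\}=\{j_3,j_4\}$. Hence $\E|\sum\xi_jy_j|^4\le2|y|_2^4$ for every vector $y$.

Fix a block and a round. Let $y,y'$ be the vectors of empirical coefficients of the two batches, so that $Z=\sum\xi_jy_j$ and $Z'=\sum\xi_jy'_j$. Given the data, the recorded value has mean $\mathrm{Re}\langle y,y'\rangle$ and variance at most $2|y|_2^2|y'|_2^2/D$.

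The vectors $y,y'$ are independent and unbiased. Their covariance has operator norm at most $\Lambda/n_1$, where $\Lambda=F/\pi_0$. So the recorded value has mean $E_i$ and variance at most
\[
\frac2D\Big(E_i+\frac{\Lambda|B_i|}{n_1}\Big)^2+\frac{2\Lambda E_i}{n_1}+\frac{\Lambda^2|B_i|}{n_1^2}
\le\frac{C\Lambda^2n^2}{Dn_1^2}(E_i+V_i)^2\le\frac{\eta^4}8(E_i+V_i)^2 .
\]
Here we used $|B_i|\ge D$ and $v\ge1$. By Chebyshev's inequality, a round misses the stated accuracy with probability at most $1/8$. By Hoeffding's inequality, the median misses it with probability at most $n^{-5}$. Hoeffding's inequality also controls $\widehat v$, and there are $O(\log^2n)$ blocks.
\end{proof}

Off the event of the lemma, the conditional risk is $O(n)$ and the memory is $O(n^2\log n)$, so this case is negligible. On the event,
\begin{equation}\label{eq:kept}
\begin{aligned}
&E_i\ge\eta V_i/2\ \text{ and }\ |\widehat E_i-E_i|\le3\eta E_i&&\text{if $B_i$ is kept},\\
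&E_i\le2\eta V_i&&\text{if $i\ge1$ and $B_i$ is not kept}.
\end{aligned}
\end{equation}
The second line also covers blocks that reach beyond $n^2$, for which $V_i\ge c\eta n$ and $E_i\le F$.

Put
\[
r_i=\min_\lambda\{(1-\lambda)^2E_i+\lambda^2V_i\}=\frac{E_iV_i}{E_i+V_i}.
\]
For a kept block, $\widehat\lambda_i$ and $1-\widehat\lambda_i$ are both within a factor $1+O(\eta)$ of their ideal values. For the other blocks with $i\ge1$, $E_i\le(1+2\eta)r_i$. The main stage has at least $(1-\eta)n$ observations and is independent of the pilot. Hence the conditional risk is at most
\[
(1+C\eta)\,2\sum_{i\ge1}r_i+CvD/n .
\]

A kernel estimator multiplies the empirical coefficients by numbers $\lambda_j=\lambda_{-j}\in[0,1]$ that are nonincreasing in $|j|$. Its $MISE$ is at least $\sum_j\{(1-\lambda_j)^2|\theta_j|^2+\lambda_j^2v/n\}-F/n$. Take $\lambda=\max_{B_i}\lambda_j\le\min_{B_{i-1}}\lambda_j$ in the definition of $r_i$. Since $|B_i|\le(1+2\eta)|B_{i-1}|$,
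\begin{equation}\label{eq:mono}
r_i\le\sum_{j\in B_i}(1-\lambda_j)^2|\theta_j|^2+(1+2\eta)\frac vn\sum_{j\in B_{i-1}}\lambda_j^2 .
\end{equation}
Thus $2\sum_{i\ge1}r_i\le(1+2\eta)(R_n(f)+F/n)$, which proves the risk bound.

The pilot holds $O(D)$ numbers for each of $O(\log n)$ blocks, that is, $O(\log^4n)$ bits. By \eqref{eq:kept}, a kept block has $|B_i|\le nV_i\le3nr_i/\eta$. Summing over the kept blocks gives the memory bound.\qed

\subsection{Proof of Theorem~\ref{th:pinsker}, Part 1}

Run the pilot with $\eta=1/\log n$; its memory is a power of $\log n$. We change the main stage in two ways. As before, it suffices to work on the event of Lemma~\ref{L:pilot}.

\emph{Truncation.} With sums over kept blocks, define
\[
\widehat r(J)=2\sum_{B_i\subset[1,J]}\widehat\lambda_i\widehat V_i+2\sum_{B_i\not\subset[1,J]}\widehat E_i,\qquad
g(J)=\frac{2J}{\pi_0n}\,\frac{\log(n/J)}{\log(nJ)} .
\]
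Let $\widehat J$ be the least integer in $[D,\sqrt n]$ with $\widehat r(J)\le g(J)$, or $\lfloor\sqrt n\rfloor$ if there is none. Give weight zero to every block not contained in $[1,\widehat J]$.

Fix $\epsilon>0$ and let $J=\lceil(1+\epsilon)J_n\rceil$. For large $n$ we have $J\le\sqrt n$, and every block that meets $[1,J_n]$ lies in $[1,J]$. Apply \eqref{eq:kept} and \eqref{eq:mono} with Pinsker's weights $\lambda_j=(1-|j/J_n|^s)_+$, which vanish on the blocks not contained in $[1,J]$. Uniformly on $\W(s,L)$,
\[
\widehat r(J)\le(1+o(1))\Big(LJ_n^{-2s}+\frac1{\pi_0n}\sum_j\lambda_j^2\Big)=(1+o(1))P_n .
\]
Since $g(J)\sim(1+\epsilon)P_n$, we get $\widehat J\le J$. The function $g$ increases on $[D,\sqrt n]$, so $\widehat r(\widehat J)\le g(J)$.

By \eqref{eq:kept}, the kept blocks contribute at most $(1+o(1))\widehat r(\widehat J)$ to the conditional risk, and $B_0$ contributes $O(D/n)$. Among the remaining blocks, those inside $[1,J_n\eta^{-1/2}]$ contribute $O(\eta^{1/2}J_n/n)$ by \eqref{eq:kept}. The others contribute $O(\eta^sJ_n^{-2s})$ by the Sobolev bound. The risk is therefore at most $(1+\epsilon+o(1))P_n$.

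\emph{Compression.} The main stage needs the real and imaginary parts of $\sum_tw_t\e(-jX_t)$ for $1\le j\le\widehat J$. Collect observations in a buffer of size $b=\lceil\widehat J/\log n\rceil$, which takes $O(\widehat J)$ bits. When the buffer is full, and at the end, add its contribution to each sum and empty it. Then round each sum, at random and without bias, to an adjacent multiple of $h=(b/\log n)^{1/2}$.

The rounding errors of one sum are martingale differences of total variance at most $(n/b+1)h^2\le2n/\log n$. They change $f_n$ by $O(J/(n\log n))=o(P_n)$ in mean square.

Store each sum as an integer multiple of $h$, with a prefix of $O(\log\log n)$ bits giving its sign and length. By Doob's inequality, the largest square of this integer over time has mean at most $C(n^2|\theta_j|^2+n)/h^2$. By Jensen's inequality, the expected memory given the pilot is at most
\[
\widehat J\log_2(n/\widehat J)+\sum_{j=1}^J\log_2(1+n|\theta_j|^2)+O(J\log\log n).
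\]
The middle sum is at most $\sum_{j\le J}\{2s\log_2(J/j)+2n|\theta_j|^2(j/J)^{2s}\}=O(J)$. The total is therefore at most $(1+\epsilon+o(1))M_n^*$. The estimator does not depend on $\epsilon$, so we may let $\epsilon\to0$.\qed

\subsection{Proof of Theorem~\ref{th:pinsker}, Part 2}

We use the following theorem of Zhai (2018). Let $Y_1,\ldots,Y_\ell\in\mathbb R^k$ be i.i.d.\ and centered, with identity covariance and $|Y_t|_2\le y$. Then $\ell^{-1/2}\sum Y_t$ can be coupled with a standard Gaussian vector at $L_2$ distance at most $5y\sqrt k(1+\log\ell)/\sqrt\ell$.

\begin{lemma}\label{L:fisher}
There is a function $\omega:(0,1)\to(0,\infty)$ with $\liminf_{\chi\to1}\omega(\chi)\ge1$ and the following property. Let $n^c\le k\le n^{1-c}$. Let $Y_t=Y(X_t,\delta_t)\in\mathbb R^k$ be centered, with identity covariance and $|Y_t|_2^2\le Ck$, and put $\Sigma_t=Y_1+\cdots+Y_t$. If $\chi\in(0,1)$ is fixed and a recursive estimator satisfies $\E|\E[\Sigma_n\mid S_n]|_2^2\ge\chi kn$, then
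\[
\E\M\ge(\omega(\chi)-o(1))\,\frac k2\log_2\frac nk .
\]
\end{lemma}

\begin{proof}
Put $\mu_t=\E[\Sigma_t\mid S_t]$ and $a_t=\E|\mu_t|_2^2\le kt$. Choose $t\le n$ to maximize $a_t-\chi^2kt$. Then $t\ge(\chi-\chi^2)n$, and $a_t-a_u\ge\chi^2k(t-u)$ for all $u\le t$.

The state $S_t$ is a function of $S_u$ and of inputs independent of $(S_u,\Sigma_u)$. Hence $\mu_t=\E[\mu_u+\Sigma_t-\Sigma_u\mid S_t]$, and by Pythagoras' theorem
\begin{equation}\label{eq:pyth}
\E|\Sigma_t-\Sigma_u-(\mu_t-\mu_u)|_2^2=a_u+k(t-u)-a_t\le(1-\chi^2)k(t-u).
\end{equation}
So the single state $S_t$ is informative about the increments on every time scale. We now add up this information.

Fix an integer $q\ge3$. Let $\ell_0=\lceil k\log^3n\rceil$ and $u_i=t-\ell_0q^i$ for $0\le i\le i_0$, where $i_0=\lfloor\log_q(t/\ell_0)\rfloor\sim\log_q(n/k)$. For $i\ge1$ define
\[
\Gamma_i=\frac{\Sigma_{u_{i-1}}-\Sigma_{u_i}}{\sqrt{u_{i-1}-u_i}},\qquad
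\widehat\Gamma_i=\frac{\mu_t-\mu_{u_i}}{\sqrt{u_{i-1}-u_i}},\qquad
\rho=\frac{1+\sqrt{q(1-\chi^2)}}{\sqrt{q-1}} .
\]
By \eqref{eq:pyth} and the triangle inequality, $\E|\Gamma_i-\widehat\Gamma_i|_2^2\le\rho^2k$. By Zhai's theorem, we can generate from $\Gamma_i$ and independent randomness a standard Gaussian vector $\Gamma_i'$ with $\E|\Gamma_i-\Gamma_i'|_2^2=o(k)$. Data processing and the Gaussian rate--distortion bound give
\[
\II(\Gamma_i;\widehat\Gamma_i)\ge\II(\Gamma'_i;\widehat\Gamma_i)\ge\frac k2\log_2\frac k{\E|\Gamma'_i-\widehat\Gamma_i|_2^2}\ge k\log_2\frac1{\rho+o(1)} .
\]

Let $O_i$ be the inputs $(X,\delta,U)$ at times in $(u_i,u_{i-1}]$, and let $O_i^-$ be all earlier inputs. These two are independent. By the chain rule,
\[
\HH(S_t)\ge\sum_{i=1}^{i_0}\II(O_i;S_t\mid O_i^-)=\sum_{i=1}^{i_0}\II(O_i;S_t,O_i^-)\ge\sum_{i=1}^{i_0}\II(\Gamma_i;\widehat\Gamma_i).
\]
With \eqref{eq:ent}, this proves the bound for $\omega(\chi)=\sup_q2\log(1/\rho)/\log q$. This number is positive, because $\rho<1$ for large $q$. As $\chi\to1$ we have $\rho^2\to1/(q-1)$, so $\liminf\omega(\chi)\ge\log(q-1)/\log q$ for every $q$.
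\end{proof}

Write $\bar n=\pi_0n$. Let $\phi_j(x)$ and $\phi_{-j}(x)$, $j\ge1$, be the real and imaginary parts of $\sqrt2\,\e(jx)$. Consider
\[
f_\vartheta=1+\sum_{0<|j|<J_n}\vartheta_j\phi_j,
\]
which has $k\sim2J_n$ parameters. Put $\lambda_j=1-|j/J_n|^s$ and $\sigma_j^2=\lambda_j/(\bar n(1-\lambda_j))$. Fix $\epsilon>0$ and take the prior $\vartheta_j=\sigma_j\zeta_j$. Here the $\zeta_j$ are i.i.d.\ with a smooth compactly supported density, second moment below $1$, and Fisher information at most $1+\epsilon$.

Since $s>1/2$, we have $\sum\sigma_j\to0$, so $\|f_\vartheta-1\|_\infty\to0$ uniformly on the support of the prior. Also $\sum|j|^{2s}\sigma_j^2\to L$, and each term is $O(1/J_n)$. By Hoeffding's inequality, the prior mass outside $\W(s,L)$ is at most $\exp(-cJ_n)$.

The score of one observation is $\delta_t(\phi_j(X_t))_j/f_\vartheta(X_t)$. Its squared norm is $O(k)$, and its covariance differs from $\pi_0$ times the identity by $o(1)$ in operator norm. The Fisher information $I_j(\vartheta)$ of $S_n$ about $\vartheta_j$ is the second moment of the conditional mean, given $S_n$, of the $j$th total score. In particular, its prior average $\bar I_j$ is at most $(1+o(1))\bar n$.

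Estimate $\vartheta_j$ by $\int f_n\phi_j$, clipped to the range of the prior. Then the parameters outside the ball contribute $o(P_n)$ to the Bayes risk. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of each coordinate below by $1/(\bar I_j+(1+\epsilon)\sigma_j^{-2})$. Use convexity in $\bar I_j$, and note that $1/(\bar n+\sigma_j^{-2})=\lambda_j/\bar n$. We obtain
\[
(1+\epsilon+o(1))P_n\ge\sum_j\frac1{\bar I_j+\sigma_j^{-2}}\ge\sum_j\frac{\lambda_j}{\bar n}+\sum_j\frac{\lambda_j^2}{\bar n}\Big(1-\frac{\bar I_j}{\bar n}\Big).
\]
Since $\sum\lambda_j/\bar n\sim P_n$, it follows that $\sum\lambda_j^2(1-\bar I_j/\bar n)\le(\epsilon+o(1))k$. At most $C\epsilon^{1/3}k$ indices have $\lambda_j<\epsilon^{1/3}$, so $\sum\bar I_j\ge(1-C\epsilon^{1/3})k\bar n$.

Hence some $f_\vartheta\in\W(s,L)$ has $\sum I_j(\vartheta)\ge(1-2C\epsilon^{1/3})k\bar n$. Apply Lemma~\ref{L:fisher} at this density, with $Y_t$ the standardized score. Since $\frac k2\log_2(n/k)\sim M_n^*$, letting $\epsilon\to0$ proves the first claim.

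Now suppose only that the maximal risk is at most $C_0P_n$. Use the frequencies $0<|j|\le\epsilon J_n$, a fixed law for the $\zeta_j$, and $\sigma_j=c(\epsilon J_n)^{-s-1/2}$, with $c$ so small that the prior lives in the ball. The van Trees and Jensen inequalities give
\[
\frac1k\sum_j\bar I_j\ge\frac k{C_0P_n}-C(\epsilon J_n)^{2s+1}\ge(c'\epsilon-C'\epsilon^{2s+1})\bar n .
\]
For a small fixed $\epsilon$ the last factor is positive, and Lemma~\ref{L:fisher} applies with some $\chi>0$.\qed

\subsection{Upper bounds in Theorems~\ref{th:tradeoff} and~\ref{th:adapt}}

We use the standard bounds (Meyer, 1992)
\begin{equation}\label{eq:wav}
\|\psi_{kl}\|_1\le Ck^{-1/2},\qquad\Big\|\sum_ly_l\psi_{kl}\Big\|_p\le Ck^{1/2-1/p}|y|_p .
\end{equation}

\begin{lemma}\label{L:lp}
Let $k,Q,b\ge1$, $a\ge0$ and $1/k\le\phi\le1$. If $h\phi^{1/r}\lesssim k^{-s}$ and $h^2\phi^a\lesssim k^b/Q$, then
\[
h\phi^{1/p}\lesssim Q^{-s/(2s+b)}+Q^{-(s'+1/p)/(2s'+a+b)} .
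\]
\end{lemma}

\begin{proof}
Write $\phi=k^{-x}$ with $0\le x\le1$. Then $h\phi^{1/p}\lesssim\min\{k^{-y},k^{y'}Q^{-1/2}\}$, where $y=s-x/r+x/p>0$ and $y'=(b+ax)/2-x/p$. If $y'<0$, this is at most $Q^{-1/2}$. Otherwise a weighted geometric mean bounds it by $Q^{-y/(2y+2y')}$. The exponent is a ratio of two positive affine functions of $x$, so it is smallest at $x=0$ or $x=1$.
\end{proof}

The summands of a probe are $O(\sqrt k)$ and have variance at most $F/\pi_0$. Since $k\tau\le N$, Bernstein's inequality shows that, with probability at least $1-n^{-5}$, every possible probe in every window is within $z_\tau$ of its target. This includes the third stage, for which $\tau=1$.

For a scale $(k,\tau)$, let $M^+$ count the indices with $|d_{kl}|>z_\tau$, and let $M^-$ count those with $|d_{kl}|>3z_\tau$. On the event above, a probe is positive only for indices of the first kind, and always for those of the second. Chernoff's inequality for the random indices then gives, with probability at least $1-n^{-5}$ and for all scales,
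\begin{equation}\label{eq:census}
\widehat\phi\le\frac{2M^+}k+\frac1{\tau m},\qquad\frac{M^-}k\le2\widehat\phi+\frac1{\tau m}.
\end{equation}
Both $\|f_n\|_\infty$ and $\M$ are always $\lesssim n$, so we may work on these two events.

Define the loss of $M$ coefficients at this scale by $\ell(M)=\sqrt k\,z_\tau(M/k)^{1/p}$, with $\ell(0)=0$. For $1\le M\le M^+$, the Besov bound gives
\begin{equation}\label{eq:besov}
\sqrt k\,z_\tau(M/k)^{1/r}\le Lk^{-s}.
\end{equation}
Apply Lemma~\ref{L:lp} with $h=\sqrt k\,z_\tau$, $\phi=M/k$ and $Q=nu$, first for $(a,b)=(0,2)$ and then for $(a,b)=(1,1)$. Note that $(nu)^{-s/(2s+2)}$ is a weighted geometric mean of $n^{-s/(2s+1)}$ and $u^{-s}$. For $M\le M^+$ and $u\ge1$ we get
\begin{align}
\ell(M)&\lesssim n^{-\alpha}+u^{-s}+(nu)^{-\kappa}&&\text{if }k/\tau\ge u,\label{eq:costly}\\
\ell(M)&\lesssim n^{-\alpha}+(nu)^{-\kappa}&&\text{if }M/k\le5/(\tau u).\label{eq:rare}
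\end{align}

\emph{Decomposition of the error.} Call a scale \emph{missed} if it is not selected or is abandoned. We claim that
\begin{equation}\label{eq:dec}
\|f_n-f\|_p\lesssim n^{-\alpha}+\max_{\rm missed}\ell(M^-).
\end{equation}
The levels $k>N$ contribute at most $C\sum_{k>N}k^{-\min\{s,s'+1/p\}}\le Cn^{-\alpha}$, so let $k\le N$.

A coefficient that is listed, or has modulus at most $3z_1$, has error at most $\min\{|d_{kl}|,3z_1\}$. Let $y_M$ be the $M$th largest of these minima at level $k$. Lemma~\ref{L:lp} with $(a,b,Q)=(0,1,n)$ gives $\sqrt k\,y_M(M/k)^{1/p}\lesssim n^{-\alpha}$. By \eqref{eq:wav} and $\sum_{M\le k}1/M\lesssim1$, these coefficients contribute $\lesssim n^{-\alpha}$.

Any other coefficient satisfies $3z_\tau<|d_{kl}|\le3z_{2\tau}$ for some power of two $\tau$. Since $|d_{kl}|\le CFk^{-1/2}$, we have $k\tau\le N$. So $(k,\tau)$ is a scale, and it is missed because the coefficient is not listed. There are $O(\log^2n)$ scales, and \eqref{eq:dec} follows from \eqref{eq:wav}.

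\emph{The capped estimator.} If $m'=0$, then $f_n=1$ and $m^{-s}\gtrsim1$, so there is nothing to prove. Otherwise $m'\approx m$. A scale that is not selected is covered by \eqref{eq:costly} with $u=m'$. An abandoned scale has $k\ge M^+>m'$, so \eqref{eq:besov} gives
\[
\ell(M^-)\le\ell(M^+)\le Lk^{-s'-1/p}(M^+)^{1/p-1/r}\le L(M^+)^{-s}\lesssim m^{-s}.
\]
With \eqref{eq:dec}, this proves the upper bound of Theorem~\ref{th:tradeoff}.

\emph{Risk of the automatic estimator.} Put $k_*=n^{1/(2s+1)}$. A missed scale has $u:=k/\tau>m$. If $\widehat\phi<2/(\tau m)$, then $M^-/k\le5/(\tau m)$ by \eqref{eq:census}, and \eqref{eq:rare} applies with $m$ in place of $u$.

Otherwise $M^-/k\le3\widehat\phi$, and $\tau\widehat\phi^{\,1/p}<1$ by \eqref{eq:select}. Hence $\ell(M^-)^2\lesssim u/n$. If $u\le k_*$, this gives $\ell(M^-)\lesssim n^{-\alpha}$. If $u>k_*$, then \eqref{eq:costly} gives $\ell(M^-)\lesssim n^{-\alpha}+(nm)^{-\kappa}$. The risk bound follows from \eqref{eq:dec}.

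\emph{Memory of the automatic estimator.} The first stage takes $\lesssim m$ bits. Each list has at most $M^+$ entries, and $M^+\le k_*$. This is clear for $k\le k_*$. For $k>k_*$, \eqref{eq:besov} gives $M^+\le k(k_*/k)^{r(s+1/2)}\le k_*$.

It remains to bound the number $u=k/\tau$ of counters of a selected scale with $u>m$. By \eqref{eq:select} and \eqref{eq:census}, $\widehat\phi\le4M^+/k$. Thus $M^+\ge1$, and $\tau\widehat\phi^{\,1/p}\ge1$ implies $u\lesssim n\,\ell(M^+)^2$. There are two cases.
\begin{itemize}
\item If $\alpha<s/(2s+1)$, then $\beta=1/(2s'+1)$. Taking $M=1$ in \eqref{eq:besov} gives $u\le k\lesssim n^\beta$.
\item If $\alpha=s/(2s+1)$ and $u>k_*+n^\beta$, then \eqref{eq:costly} gives $\ell(M^+)\lesssim n^{-\alpha}$. Hence $u\lesssim n^{1-2\alpha}=k_*$.
\end{itemize}
In both cases $u\lesssim k_*+n^\beta$, which completes Part 1 of Theorem~\ref{th:adapt}.\qed

\subsection{Lower bounds in Theorems~\ref{th:tradeoff} and~\ref{th:adapt}}\label{s:lowloc}

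We may assume that the data are complete, since an estimator can generate $\delta_t$ from $T_t$ and $U_t$. Fix a smooth nonzero $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. For an integer $k$, let $\varphi_l(x)=\varphi(kx-l)$, $0\le l<k$. By the usual scaling of Besov norms, $\|\sum y_l\varphi_l\|_{s,r}\le Ck^{s'}|y|_r$.

The term $n^{-\alpha}$ is the classical lower bound. It comes from Assouad's lemma with $k\asymp n^{1/(2s+1)}$ bumps of height $ck^{-s}$, and from the two point method with one bump of height $ck^{-s'}$ and $k\asymp n^{1/(2s'+1)}$ (Donoho et al., 1996; Tsybakov, 2009).

For the term $m^{-s}$, take $k=\lceil Cm\rceil$. The Varshamov--Gilbert lemma gives at least $2^{k/8}$ densities $1+ck^{-s}\sum\pm\varphi_l$ in the ball, at mutual $L_1$ distance at least $c'k^{-s}$. By \eqref{eq:ent}, $S_n$ carries at most $4m$ bits about a uniformly chosen one. Fano's inequality gives a risk of at least $c''m^{-s}$.

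It remains to derive the term $(nm)^{-\kappa}$ from $\E_{f_0}\M\le m$; Theorem~\ref{th:tradeoff} uses $f_0=1$. We may assume $m\le n^{1/(2s'+1)}$, since otherwise $(nm)^{-\kappa}\le n^{-\alpha}$. Put
\[
k=\lceil(nm)^{1/(2s'+2)}\log^2n\rceil,\qquad\epsilon=\frac{k^{-s'}}{\log^2n},\qquad f^{(l)}=f_0+\epsilon\varphi_l .
\]
Then $k\ge m\log^2n$, each $f^{(l)}$ belongs to the ball, and $\|f^{(l)}-f_0\|_p\approx(nm)^{-\kappa}$. By the two point method, it suffices to find $l$ for which the laws of $S_n$ under $f_0$ and $f^{(l)}$ are at total variation distance $o(1)$. All expectations and informations below are under $f_0$.

\emph{Periods.} Let the observations arrive at the times of an independent Poisson process of rate one. Cut time into periods of length $\nu=k/(\epsilon^2\log^2n)$, and let $i_0=\lceil2n/\nu\rceil$. Let $Y_i$ consist of the number of observations read by the end of period $i$, stopped at $n$, and of the state at that moment. With probability $1-o(1)$, $Y_{i_0}$ contains $S_n$. By \eqref{eq:ent}, $\HH(Y_i)\le Cm\log n$.

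Let $Z_{il}$ be the arrival times and values that fall in period $i$ and in $[l/k,(l+1)/k)$. These are independent Poisson processes. The variable $Y_i$ is obtained from $Y_{i-1}$, $(Z_{il})_l$ and fresh randomness. Replacing $f_0$ by $f^{(l)}$ changes only the laws of the $Z_{il}$ with that $l$. Each is multiplied by the likelihood ratio
\[
\Lambda=\prod_{x\in Z_{il}}\Big(1+\frac{\epsilon\varphi_l(x)}{f_0(x)}\Big).
\]

\emph{Truncation.} The Poisson sum $\log\Lambda$ has jumps, mean and variance of order at most $\log^{-2}n$. By Bernstein's inequality, the event $\Omega=\{|\Lambda-1|\le1/4\}$ fails with probability at most $2\exp(-c\log^2n)$. Moreover $\E\Lambda^2=\exp(\nu\epsilon^2\int\varphi_l^2/f_0)\le2$. Define
\[
\widetilde\Lambda=1+(\Lambda-1)\mathbf 1_\Omega-\E[(\Lambda-1)\mathbf 1_\Omega].
\]
This is a likelihood ratio with $|\widetilde\Lambda-1|\le1/2$. By the Cauchy--Schwarz inequality, $\E|\widetilde\Lambda-\Lambda|\le C\exp(-c'\log^2n)$. Since $i_0\le2n$, using $\widetilde\Lambda$ in every period changes the alternative by $o(1)$ in total variation.

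\emph{Information.} Under the modified alternative, the transition from $Y_{i-1}$ to $Y_i$ has likelihood ratio $L_{il}=\E[\widetilde\Lambda(Z_{il})\mid Y_{i-1},Y_i]$. It lies in $[1/2,3/2]$ and has mean one. Let $\Delta_l$ be the Kullback--Leibler divergence of the law of $(Y_i)_{i\le i_0}$ under $f_0$ with respect to its law under this alternative. By the chain rule and Pinsker's inequality,
\[
\Delta_l=\sum_i\E[-\log L_{il}]\le\sum_i\E(L_{il}-1)^2\le\sum_i\II(Z_{il};Y_{i-1},Y_i).
\]
For fixed $i$, the $Z_{il}$ and $Y_{i-1}$ are mutually independent. Therefore
\[
\sum_l\II(Z_{il};Y_{i-1},Y_i)\le\II\big((Z_{il})_l;Y_i\mid Y_{i-1}\big)\le\HH(Y_i).
\]
Finally $i_0\le1+2nk^{-2s'-1}$, so
\[
\frac1k\sum_l\Delta_l\le Cm\log n\Big(\frac1k+\frac n{k^{2s'+2}}\Big)=O\Big(\frac1{\log n}\Big).
\]
Some $l$ thus has $\Delta_l=o(1)$, and Pinsker's inequality ends the proof.\qed

\subsection{Proof of Corollary~\ref{co:main}}

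Recall that $(1+\beta)\kappa=\alpha$ and $\beta\le1$. The upper bound is then Part 1 of Theorem~\ref{th:adapt}.

The uniform density belongs to every ball. If $\beta_\Theta>0$, apply Part 2 with $f_0=1$ to each pair of $\Theta$ with $\beta>0$. This shows that an adaptive estimator has $\E_{f_0}\M\ge n^{\beta_\Theta-o(1)}$. If $\alpha=s/(2s+1)$, the term $m^{-s}$ in Theorem~\ref{th:tradeoff} gives the exponent $1/(2s+1)$. Otherwise $\beta_\Theta\ge\beta=1/(2s'+1)\ge1/(2s+1)$, and nothing more is needed.\qed

\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt

Acharya, J., Canonne, C. L., Singh, A. V. and Tyagi, H. (2024). Optimal rates for nonparametric density estimation under communication constraints. \textit{IEEE Trans. Inform. Theory}, \textbf{70}.

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \textit{J. Comput. System Sci.}, \textbf{58}, 137--147.

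Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. \textit{Proc. 61st IEEE Symp. Foundations of Computer Science}.

Butucea, C., Dubois, A., Kroll, M. and Saumard, A. (2020). Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. \textit{Bernoulli}, \textbf{26}, 1727--1764.

Cai, T. T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. \textit{Ann. Statist.}, \textbf{50}, 698--725.

Comte, F. and Marie, N. (2020). Bandwidth selection for the Wolverton--Wagner estimator. \textit{J. Statist. Plann. Inference}, \textbf{207}, 198--214.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \textit{Ann. Statist.}, \textbf{24}, 508--539.

Efroimovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. \textit{Probl. Inf. Transm.}, \textbf{18}, 175--189.

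Efromovich, S. (1985). Nonparametric estimation of a density of unknown smoothness. \textit{Theory Probab. Appl.}, \textbf{30}, 557--568.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, \textbf{1}, 59--79.

Gu, H. and Lafferty, J. (2012). Sequential nonparametric regression. arXiv:1206.6408.

Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. \textit{IEEE Trans. Inform. Theory}, \textbf{40}, 1504--1512.

Indyk, P. and Woodruff, D. P. (2005). Optimal approximations of the frequency moments of data streams. \textit{Proc. 37th ACM Symp. Theory of Computing}, 202--208.

Meyer, Y. (1992). \textit{Wavelets and Operators}. Cambridge University Press.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. \textit{J. Statist. Plann. Inference}, \textbf{139}, 2459--2478.

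Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. \textit{Bernoulli}, \textbf{12}, 351--370.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \textit{Adv. Neural Inf. Process. Syst.}, \textbf{27}. arXiv:1311.3494.

Slaoui, Y. (2014). Bandwidth selection for recursive kernel density estimators defined by stochastic approximation method. \textit{J. Probab. Stat.}, ID 739640.

Slaoui, Y. (2016). Recursive kernel density estimators under missing data. arXiv:1606.06988.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \textit{Ann. Statist.}, \textbf{12}, 1285--1297.

Szab\'o, B. and van Zanten, H. (2022). Distributed function estimation: adaptation using minimal communication. \textit{Math. Stat. Learn.}, \textbf{5}, 159--199.

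Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification. \textit{IEEE Trans. Inform. Theory}, \textbf{15}, 258--265.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \textit{Probab. Theory Related Fields}, \textbf{170}, 821--845.

Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. \textit{Ann. Statist.}, \textbf{50}, 2848--2871.

Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. \textit{Inf. Inference}, \textbf{7}, 31--82.

\endgroup
\end{document}
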